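# Thermodynamically-Efficient Generation of Separable Quantum Processes and Its Cost in Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine that writes a stationary process one cell at a time pays a locality dissipation on top of Landauer's bound. For the classical output of an $m$-state hidden Markov model, $O(m\log(m/\varepsilon))$ bits of memory bring this cost below $\varepsilon$ bits per step. We show that the worst-case memory cost is exponentially higher when the model emits nonorthogonal quantum states. Allow any exact generator with $q$ qubits and an arbitrary finite classical memory. For $m\ge 32$ and tape cells of dimension $a\ge m^2$, the least dissipation for the worst source, which depends on $q$, is of order $\log m/(1+q/\log a)$. Storing the output in advance is therefore worst-case optimal up to a constant factor. For an explicit family of 32-state sources of BB84 qubits, we determine the whole trade-off between qubits and dissipation to within a factor of 21.

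**Keywords:** generator, separable quantum process, locality dissipation, Landauer principle, quantum expander.

## I. Introduction

A classical record can always be summarized. To keep nearly everything it says about a small variable, one keeps a rounded posterior distribution. Wolff, Christandl, Durhuus, Hirche, and Winter recently used quantum expanders to show that quantum records need not have any such summary [1]. Song and Zong showed the same when the variable is a single bit [2]. Since discarded correlation is a thermodynamic loss, one may ask whether this obstacle ever confronts a simple machine. We find that it confronts a 32-state automaton that emits unentangled qubits.

The relevant cost was identified by Boyd, Mandal, and Crutchfield [3]. An operation confined to part of a system dissipates whatever correlation with the rest it destroys. Loomis and Crutchfield characterized the quantum operations that avoid this cost and applied the result to generators of classical stochastic processes [4]. They showed that efficient classical generators are retrodictors, and that $q$-machines and their time reverses lose efficiency whenever they compress memory. Elliott extended the latter conclusion to quantum implementations of nonunifilar models [5].

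Two suggestions accompany the results of Ref. [4]. The first is that classical machines may be the thermodynamically best simulators of classical processes. The second is that Garner's construction [6] offers a route to approximate efficiency. That construction, the *delay buffer*, runs a generator ahead of time and holds its output in memory until it is due.

The framework of Ref. [4] already treats each tape cell as a Hilbert space. Here we determine how far its picture survives when the cells hold nonorthogonal states. We take the mildest case, a *separable process*, in which the source is still a classical hidden Markov model and only its emissions are quantum [7]. Throughout, generators have finite memory and must reproduce the process exactly.

Our first theorem concerns *checksum sources*, which write blocks of BB84 qubits and end each block with probability $\theta$ per step. With $q$ qubits and any amount of classical memory, their least dissipation is $\theta(1-\theta)^{q+1}$ bits per step, to within a factor of 21. The factor tends to one for long checksums and small $\theta$. Thus, although a classical memory suffices to write the process, only quantum memory brings its dissipation near zero. With $\theta$ chosen according to the target dissipation $\varepsilon$, a 32-state source requires $\Omega(1/\varepsilon)$ qubits. On a classical tape, $O(\log(1/\varepsilon))$ bits suffice for every 32-state source.

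Our second theorem gives the worst-case law for sources with $m\ge32$ states and cells of dimension $a\ge m^2$. In this range the delay buffer is optimal, up to a universal constant, jointly in $m$, $a$, and $q$.

Modularity dissipation for quantum transducers is studied in Ref. [8], and the memory needed to generate quantum processes, without a dissipation constraint, in Refs. [9, 10]. Bounds based on past-future mutual information, as in Ref. [10], cannot detect the present effect, since that information is at most five bits for a 32-state source.

The closest results on incompressibility are Refs. [1, 2], which concern a single compression step. We need a bound in the opposite direction, on the memory from which states are prepared. We also need a fixed automaton to write these states at every length. Related ideas appear in state discrimination with a late announcement of the basis [11] and in entanglement tests built from expanders [12]. Our expansion estimate adapts the ping-pong argument used for relative property (T) [13, 14], and is akin to the Clifford expanders of Gross and Eisert [15].

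All proofs are in the Supplementary Materials (SM).

## II. Thermodynamics of Generators on Quantum Tapes

Logarithms are to base two, $H$ is the von Neumann entropy, and $I$ is the quantum mutual information.

A *generator* consists of a finite-dimensional memory $S$, a channel $\mathcal E$ from $S$ to $AS$, and a memory state left invariant by $\operatorname{Tr}_A\circ\,\mathcal E$. Here $A$ is a fresh tape cell of dimension $a$. Starting from the invariant state, $t$ steps produce a state on $A_1\dots A_tS_t$. The tape marginals form the generator's *process*, a finitely correlated state [16]. Two generators have the same process if these marginals agree for every $t$.

A generator *uses $q$ qubits* if its memory space is a finite direct sum $\bigoplus_z Q_z$ with $\dim Q_z\le 2^q$, and every output of $\mathcal E$ is block diagonal in $z$. The label $z$ is classical memory, for which we do not charge.

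When $q=0$ and $z$ takes $m$ values, we call the generator an *$m$-state source*. It is a hidden Markov model whose transitions emit quantum states, so its process is a mixture of product states. If all emitted states are diagonal in one basis, the tape is *classical*.

Following Ref. [4], the steady-state locality dissipation per step is $\Delta S_{\rm loc}=(k_{\rm B}T\ln2)\,\delta$, where

$$
\delta:=\lim_{t\to\infty}\big[I(S_t:A_1\dots A_t)-I(A_{t+1}S_{t+1}:A_1\dots A_t)\big].
$$

Let $s:=\lim_t H(A_1\dots A_t)/t$ be the entropy rate. As on a classical tape, the limit exists and equals

$$
\delta=s-H(A_1|S_1). \tag{1}
$$

An efficient memory should therefore know as little as possible about the cell it has just written.

For a given process, let $\delta^*(q)$ be the infimum of $\delta$ over all generators of that process that use $q$ qubits.

## III. Two Routes to Efficiency

We first record two baselines. The first is Garner's construction [6], which carries over to quantum tapes.

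**Proposition 1 (Delay buffer).** *Suppose a process has an $m$-state source with cells of dimension $a$. Running the source $\ell$ steps ahead and storing the $\ell$ pending cells gives a generator with $\delta\le\log m/(\ell+1)$. Hence*

$$
\delta^*(q)\le\frac{2\log m}{1+q/\log a}.
$$

On a classical tape one can do far better. The pending cells matter only through a posterior distribution on the source's states, and this can be rounded at random without bias. The same idea underlies channel upgrading for polar codes [17].

**Proposition 2 (Classical tapes).** *Suppose a classical process has an irreducible $m$-state hidden Markov model. For every $\varepsilon>0$, it has a classical generator with $\delta\le\varepsilon$ and at most $(m-1)\log(2m/\varepsilon+2)$ bits of memory.*

At fixed $m$ and $a$, the first route costs $O(1/\varepsilon)$ qubits and the second costs $O(\log(1/\varepsilon))$ bits. The next two sections show that the second has no analogue for separable processes.

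## IV. Thermodynamics of Checksum Sources

Fix an integer $k\ge2$ and a probability $0<\theta<1$. The *checksum source* has states $(j,w,p)$. The bit $j$ selects a basis, $w\in\mathbb F_2^k$ is a queue of bits waiting to be written, and $p\in\mathbb F_2^k$ holds running parities.

A *move* emits the BB84 state [18] $\mathsf H^j|w_1\rangle$, where $\mathsf H$ is the Hadamard gate. It then draws a fair bit $\xi$ and updates

$$
w'=(w_2,\dots,w_k,\xi),\qquad p'=p+w_1w'.
$$

At each time step, the source does one of two things:

1. With probability $1-\theta$, it makes a move and writes the emitted qubit. This is a *data cell*.
2. With probability $\theta$, it writes a *marker*, a classical symbol orthogonal to the data subspace. The marker consists of a *trailer*, which is the current pair $(w,p)$, and a *header*, which is a fresh uniformly random triple $(j,w,p)$. The header becomes the new state.

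The stationary distribution is uniform. There are $2^{2k+1}$ states, and the cells have dimension $2+2^{4k+1}$. For $k=2$, these numbers are 32 and 514.

Suppose the bits $x_1\dots x_n$ are emitted between a header and the next trailer $e=(v,p^*)$. Put $x_{n+i}:=v_i$ for $1\le i\le k$. The pair $(w,p)$ in the header is then the *checksum*

$$
f_e(x):=\Big(x_1,\dots,x_k;\ \Big(p^*_i+\sum_{l=1}^{n}x_lx_{l+i}\Big)_{i=1}^k\Big). \tag{2}
$$

Each move is a bijection $(w,p,\xi)\mapsto(w_1,w',p')$. So, given $j$ and $n$, the pair $(x,e)$ is uniformly distributed.

It follows that the tape after a header says nothing about $j$, but that together with $j$ it determines the rest of the header. The source holds $j$ throughout a block and then forgets it, dissipating one bit per block. To do better, a memory must guarantee the checksum without knowing the basis in which it is to be computed.

The obstacle is that checksums in the two bases are incompatible, by a margin that does not shrink with $n$. Let $\Pi^j_y$ project onto the span of the vectors $(\mathsf H^j)^{\otimes n}|x\rangle$ with $f_e(x)=y$. On $n$-qubit operators define

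$$
\mathcal P_j(F):=\sum_y\Pi^j_yF\,\Pi^j_y,\qquad \mathcal T(F):=2^{-n}\operatorname{Tr}(F)\,\mathbb 1 .
$$

These maps are orthogonal projections for the Hilbert–Schmidt inner product.

**Proposition 3 (Conjugate checksums).** *For all $n\ge1$, $k\ge2$, and trailers $e$, the operator norm on Hilbert–Schmidt space satisfies*

$$
\|\mathcal P_0\mathcal P_1-\mathcal T\|\le c_k:=2\sqrt{2^{-k}(1-2^{-k})}.
$$

In particular, $c_k\le\sqrt3/2$. A four-bit checksum therefore already forces a memory that is ignorant of the basis to hold the whole block. This gives our first main result.

**Theorem 1 (Trade-off for checksum sources).** *For $k\ge2$, $0<\theta<1$, and every integer $q\ge0$, the process of the checksum source satisfies*

$$
\gamma\,\theta(1-\theta)^{q+1}\le\delta^*(q)\le\theta(1-\theta)^{q+1},
$$

*where*

$$
\gamma=\max\Big\{\frac1{21},\ 1-3\cdot2^{-k/2}-\frac{3\theta}2\Big\}.
$$

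Blocks occur at rate $\theta$, and $(1-\theta)^{q+1}$ is the probability that a block does not fit into $q$ qubits. Each such block costs at least $\gamma$ bits on average, however the memory is organized. For large $k$ and small $\theta$, this is almost the full bit that the source itself dissipates.

The theorem has three consequences at $k=2$.

- No finite generator is perfectly efficient, and classical memory alone never brings $\delta$ below $\theta(1-\theta)/21$.
- For fixed $\theta$, reaching dissipation $\varepsilon\le\theta$ takes $\log(\theta/\varepsilon)/|\log(1-\theta)|+O(1/\theta)$ qubits. The coefficient of $\log(1/\varepsilon)$ is unbounded among 32-state sources. On a classical tape, Prop. 2 bounds it by 31.
- Choosing $\theta=1/(q+2)$ gives

$$
\delta^*(q)\ge\frac1{58(q+2)}. \tag{3}
$$

Thus any number of qubits that guarantees dissipation at most $\varepsilon$ for all these 32-state sources is at least $1/(58\varepsilon)-2$.

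## V. Worst-Case Thermodynamics of Separable Processes

Equation (3) matches the delay buffer in its dependence on $q$. Running several checksum sources side by side, with a shared marker clock, matches its dependence on $m$ and $a$ as well.

**Theorem 2 (Worst-case optimality of delay buffers).** *Let $m\ge32$, $a\ge m^2$, and $q\ge0$ be integers. Let $\delta_{\max}(m,a,q)$ be the supremum of $\delta^*(q)$ over processes that have a source with at most $m$ states and cells of dimension $a$. Then*

$$
\frac1{6000}\cdot\frac{\log m}{1+q/\log a}\ \le\ \delta_{\max}(m,a,q)\ \le\ 2\cdot\frac{\log m}{1+q/\log a}.
$$

The ratio $q/\log a$ is the number of uncompressed cells that fit into memory. In the worst case, no encoding improves on storing them verbatim by more than a constant factor in dissipation. We have not optimized the constants.

## VI. Concluding Remarks

Reference [4] showed that, for the generators of classical processes it considered, perfect efficiency rules out a quantum memory advantage. Once the tape holds nonorthogonal states, approaching efficiency can instead require quantum memory. This happens even when the output is unentangled and a small classical memory suffices to write it. The worst-case memory cost then rises from logarithmic to linear in the inverse dissipation.

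We required exact generation and measured the quantum memory of a single generator by its dimension. Approximate generation, and memory compressed jointly across parallel generators, are not covered.

The hardest source in Thm. 2 depends on $q$. This is unavoidable for the rate $1/q$, since the proof of Prop. 1 shows that every fixed source has $\delta^*(q)=o(1/q)$. We do not know whether a single finite-state source can force a power-law decay.

---

# Supplementary Materials

## A. Notation and Basic Facts

We write $A_{1:t}$ for $A_1\dots A_t$ and $\eta$ for the binary entropy function. The Hilbert–Schmidt inner product is $\langle F,G\rangle=\operatorname{Tr}F^\dagger G$, with norm $\|\cdot\|_2$. Besides the chain rule and data processing, we use two elementary facts. The first is the standard cutoff-rate bound [19].

**Lemma 1.** *Let $\chi$ be the Holevo quantity of an ensemble $\{\omega_J\}$, and let $J,J'$ be independent labels drawn from it. Then*

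$$
\chi\ge-\log\mathbb E\,\langle\omega_J^{1/2},\omega_{J'}^{1/2}\rangle .
$$

Let $\omega=\mathbb E\,\omega_J$. Relative entropy dominates the Petz–Rényi divergence of order $1/2$. Applying this, then Jensen's inequality, then Cauchy–Schwarz, we get

$$
\chi=\mathbb E\,D(\omega_J\|\omega)\ge-2\log\langle\mathbb E\,\omega_J^{1/2},\omega^{1/2}\rangle\ge-\log\|\mathbb E\,\omega_J^{1/2}\|_2^2 .\qquad\square
$$

**Lemma 2.** *Let $W=\bigoplus_zW_z$, where $W_z$ is a positive semidefinite operator on $\mathbb C^N\otimes E_z$ of rank at most $2^q$. Let $\mathcal T$ be the orthogonal projection onto operators that act as the identity on $\mathbb C^N$. Then*

$$
\|\mathcal TW\|_2^2\le\frac{2^q}{N}\|W\|_2^2 .
$$

Both sides add over $z$, so consider one block and write $\mathcal TW=\mathbb 1\otimes Y$. Then

$$
\|\mathcal TW\|_2^2=\langle W,\mathbb 1\otimes Y\rangle\le\|W\|_1\|Y\|_\infty\le2^{q/2}\|W\|_2\|Y\|_2 .
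$$

Since $\|Y\|_2=N^{-1/2}\|\mathcal TW\|_2$, the claim follows. $\square$

## B. Dissipation and Delay Buffers

**Proof of Eq. (1).** Put $u_t:=H(A_1|A_{2:t+1}S_{t+1})$, so that $u_0=H(A_1|S_1)$. By stationarity,

$$
u_t=H(A_{1:t+1}S_{t+1})-H(A_{1:t}S_t).
$$

Expanding the two mutual informations in the definition of $\delta$ shows that their difference is $u_t-u_0$.

The sequence $u_t$ is nondecreasing, since each conditioning system is obtained from the previous one by applying $\mathcal E$. Also,

$$
\sum_{t=0}^{\ell}u_t=H(A_{1:\ell+1})-I(A_{1:\ell+1}:S_{\ell+1}). \tag{S1}
$$

The last term is bounded because the memory is finite. Hence $u_t\to s$. $\square$

**Proof of Prop. 1.** The buffered generator holds $A_{t+1:t+\ell}S_{t+\ell}$ at time $t$. At each step it advances the source and releases the oldest cell. By Eq. (1), its dissipation is $s-u_\ell$.

Subadditivity gives $(\ell+1)s\le H(A_{1:\ell+1})$. Since the source's memory is classical, Eq. (S1) gives

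$$
(\ell+1)(s-u_\ell)\le\sum_{t=0}^{\ell}(s-u_t)\le I(A_{1:\ell+1}:S_{\ell+1})\le\log m .
$$

Now take $\ell=\lfloor q/\log a\rfloor$, for which $\ell+1\ge(1+q/\log a)/2$. $\square$

The sequence $s-u_\ell$ is nonincreasing and summable, so it is $o(1/\ell)$. This proves the remark in Sec. VI.

## C. Classical Tapes

**Proof of Prop. 2.** Let $R^{(x)}$ be the transition matrices of the time-reversed hidden Markov model. Put $K=\lceil2m/\varepsilon\rceil$. We build a machine whose states are the probability vectors $\mathbf p$ on the $m$ hidden states with entries in $K^{-1}\mathbb Z$. There are at most $(K+1)^{m-1}$ of these.

From $\mathbf p$, the machine emits $x$ with probability $\|R^{(x)}\mathbf p\|_1$ and forms the posterior $\hat{\mathbf p}\propto R^{(x)}\mathbf p$. It then jumps to a random state $\mathbf p'$ with mean $\hat{\mathbf p}$, chosen so that each $Kp_i'$ is the floor or the ceiling of $K\hat p_i$. To do so, lay intervals of lengths $K\hat p_i$ end to end and count the points of a uniformly shifted integer lattice in each.

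This rounding has $\operatorname{Var}(p'_i)\le\hat p_i/K$. Bounding relative entropy by the $\chi^2$ divergence gives

$$
\mathbb E\,D(\mathbf p'\|\hat{\mathbf p})\le\frac{m\log \mathrm e}{K}\le\varepsilon. \tag{S2}
$$

By induction on word length, the output law from state $\mathbf p$ is that of the reversed model started in the distribution $\mathbf p$. Choose a stationary distribution of the new machine. Its mean is fixed by $\sum_xR^{(x)}$, and so equals the stationary distribution of the reversed model. The machine therefore generates the reversed process.

Let $X_t$ be the symbol emitted on the transition from state $P_{t-1}$ to state $P_t$. The chain rule gives

$$
\begin{aligned}
H(X_{1:N}|P_0)-N\,H(X_1|P_0)&=\sum_{t=1}^N I(X_t:P_{1:t-1}\mid X_{1:t-1}P_0)\\
&=\sum_{u=1}^{N-1}I(P_u:X_{u+1:N}\mid X_{1:u}P_{0:u-1}).
\end{aligned}
$$

In each term of the last sum, the conditioning fixes $\hat{\mathbf p}$, and the law of the future is the image of $P_u$ under a fixed channel. By data processing and Eq. (S2), each term is at most $\varepsilon$. Dividing by $N$ and taking the limit gives $s-H(X_1|P_0)\le\varepsilon$.

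Finally, reverse the new machine in time. The result generates the original process, and its pair $(A_1,S_1)$ is distributed as $(X_1,P_0)$. Equation (1) gives $\delta\le\varepsilon$. $\square$

## D. Checksums in Conjugate Bases

**Proof of Prop. 3.** The ranges of both $\mathcal P_0$ and $\mathcal P_1$ contain the identity operator. Hence

$$
\mathcal P_0\mathcal P_1-\mathcal T=(\mathcal P_0-\mathcal T)(\mathcal P_1-\mathcal T). \tag{S3}
$$

It suffices to show $|\langle F,G\rangle|\le c_k$ for traceless $F$ and $G$ of unit norm with $\mathcal P_0F=F$ and $\mathcal P_1G=G$.

Expand both in the orthonormal Pauli basis $2^{-n/2}X^\alpha Z^\beta$, where $\alpha,\beta\in\mathbb F_2^n$. Call the coefficients $F_{\alpha\beta}$ and $G_{\alpha\beta}$. Let $\lambda(\alpha)$ be the position of the first nonzero entry of $\alpha$, with $\lambda(0)=\infty$.

For each bit $g(x)$ of the checksum (2), $F$ commutes with the diagonal unitary with entries $(-1)^{g(x)}$. This has two consequences.

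First, $F$ commutes with $Z_i$ for $i\le\min(k,n)$. So $F_{\alpha\beta}=0$ unless $\lambda(\alpha)>k$.

Second, the unitary for the $i$th parity is $\prod_{l\le n-i}\mathrm{CZ}_{l,l+i}$, up to a sign and a product of $Z$ operators. Conjugation by it sends $X^\alpha Z^\beta$ to $\pm X^\alpha Z^{\beta+M_i\alpha}$. Here

$$
(M_i\alpha)_l=\alpha_{l-i}+\alpha_{l+i},
$$

with entries outside $1,\dots,n$ read as zero. So, for fixed $\alpha$, the modulus $|F_{\alpha\beta}|$ is constant as $\beta$ ranges over a coset of

$$
\mathcal V_\alpha:=\operatorname{span}\{M_1\alpha,\dots,M_k\alpha\}.
$$

Suppose $k<\lambda(\alpha)<\infty$. Then $\lambda(M_i\alpha)=\lambda(\alpha)-i$. These $k$ positions are distinct. Therefore $\mathcal V_\alpha$ has $2^k$ elements, and each nonzero element begins strictly before position $\lambda(\alpha)$.

A coset of $\mathcal V_\alpha$ thus contains at most one $\beta$ with $\lambda(\beta)\ge\lambda(\alpha)$, because the difference of two such vectors would not begin before $\lambda(\alpha)$. Setting

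$$
\mathcal U:=\{(\alpha,\beta)\ne(0,0):\lambda(\alpha)\le\lambda(\beta)\},
$$

we obtain $\sum_{\mathcal U}|F_{\alpha\beta}|^2\le2^{-k}$.

Conjugation by $\mathsf H^{\otimes n}$ exchanges $\alpha$ and $\beta$, up to sign. The same argument therefore shows that $G$ has weight at most $2^{-k}$ outside $\mathcal U$.

Write these two weights as $\sin^2\phi$ and $\sin^2\psi$, where $0\le\phi,\psi\le\arcsin2^{-k/2}<\pi/4$. Applying Cauchy–Schwarz separately on $\mathcal U$ and on its complement gives

$$
|\langle F,G\rangle|\le\sin\phi\cos\psi+\cos\phi\sin\psi=\sin(\phi+\psi)\le c_k.\qquad\square
$$

## E. Efficiency of Checksum Sources

We treat both theorems together by allowing $\nu$ *tracks*, each with its own state $(j,w,p)$. With probability $1-\theta$, every track makes $r$ moves, and the resulting $\nu r$ qubits form one data cell. With probability $\theta$, a single marker records the trailers and fresh headers of all tracks. Section IV is the case $\nu=r=1$.

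We write a header as $(J,y)$, where $J\in\{0,1\}^\nu$ lists the bases and $y$ lists the pairs $(w,p)$. The number $L$ of data cells before the next marker has law $\Pr(L)=\theta(1-\theta)^L$. Given $J$ and $L$, the next trailer $e$ is uniform. In particular, $(L,e)$ is independent of $J$.

### 1. Entropy rate

The source's random choices have entropy

$$
s_0=\eta(\theta)+\theta\nu(2k+1)+(1-\theta)\nu r \tag{S4}
$$

per step.

Fix the initial state $S_0$. Distinct sequences of markers and emitted bits give orthogonal tape states, because the bases agree at the first cell where the sequences differ. Such a sequence is a function of the random choices. Conversely, together with the final queues it determines those choices. Hence

$$
ts_0-\nu k\le H(A_{1:t}|S_0)\le ts_0 .
$$

Since $S_0$ takes finitely many values, $s=s_0$.

### 2. Knowledge of the bases is dissipated

Take any generator of the process that uses $q$ qubits. Dephase its last cell with respect to the data subspace and the individual markers. Let $\sigma_{J,y}$ be the memory state given a marker with header $(J,y)$, and let $\sigma_J$ be its average over $y$. Let $I(J:S)$ be the Holevo quantity of the uniform ensemble $\{\sigma_J\}$.

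**Lemma 3.** *Every generator of the process has $\delta\ge\theta\,I(J:S)$.*

Dephasing the cell cannot decrease $H(A_1|S_1)$. After dephasing, the type of the cell is a classical variable of entropy $\eta(\theta)$. So the chain rule gives

$$
H(A_1|S_1)\le\eta(\theta)+(1-\theta)\nu r+\theta\big[2k\nu+H(J|S)+H(y|JS)\big]. \tag{S5}
$$

The bracket is evaluated conditionally on a marker, and $2k\nu$ bounds the entropy of its trailer.

Given $J$ and the memory, one can run the generator until the next marker and measure the data qubits in the bases $J$. Generation is exact, so Eq. (2) then recovers $y$ with probability one. Thus $H(y|JS)=0$. Also, $H(J|S)=\nu-I(J:S)$. Subtracting Eq. (S5) from Eq. (S4) proves the lemma. $\square$

### 3. A small memory knows the bases

For each $L$ and $e$, define a completely positive map $\Phi_{L,e}$ on the memory as follows. Run the generator for $L+1$ steps. Project the first $L$ cells onto the data subspace and the last onto the markers with trailer $e$. Then discard everything except the $L$ data cells.

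These events are mutually exclusive, so the maps together are trace nonincreasing. On the memory block $Q_z$, choose a dilation

$$
\Phi_{L,e}(\sigma)=\operatorname{Tr}_{E_z}V_z\sigma V_z^\dagger .
$$

We suppress the dependence of $V_z$ on $(L,e)$. Let $\sigma_J^{(z)}$ be the $z$ block of $\sigma_J$, and define the normalized states

$$
\omega_J:=\frac1{\Pr(L,e)}\bigoplus_zV_z\sigma_J^{(z)}V_z^\dagger .
$$

Let $\chi_{L,e}$ be their Holevo quantity. The operators $V_z$, taken over all $z$ and any finite set of pairs $(L,e)$, can be completed to an instrument on the memory. Since $(L,e)$ is independent of $J$, data processing and passage to the limit give

$$
I(J:S)\ge\sum_{L,e}\Pr(L,e)\,\chi_{L,e}. \tag{S6}
$$

Fix $L\ge1$ and $e$. Each track now carries $n=rL$ qubits. Put $W_J:=\omega_J^{1/2}$.

**Lemma 4.** *Let $\Delta$ be the set of tracks on which $J$ and $J'$ differ. There is a probability distribution $\mu$ on the subsets $\Gamma\subseteq\Delta$ such that $\mu(\Gamma)\le2^{q-n|\Gamma|}$ and*

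$$
\langle W_J,W_{J'}\rangle\le\sum_{\Gamma\subseteq\Delta}\mu(\Gamma)\,c_k^{|\Delta|-|\Gamma|}.
$$

By exactness, $\Phi_{L,e}(\sigma_{J,y})$ is supported in the range of $\bigotimes_i\Pi^{J_i}_{y_i}$. Its dilation is therefore supported in that range tensored with the environment. On each track, the projectors for different checksums are orthogonal. So $\omega_J$, and with it $W_J$, commutes with every checksum projector of track $i$ in the basis $J_i$.

In other words, $W_J$ is fixed by the map $\mathcal P_{J_i}$ acting on track $i$. It follows that

$$
\langle W_J,W_{J'}\rangle=\Big\langle W_J,\prod_{i\in\Delta}(\mathcal T_i+\mathcal R_i)\,W_{J'}\Big\rangle ,
$$

where $\mathcal T_i$ is $\mathcal T$ acting on track $i$, and $\mathcal R_i$ is $\mathcal P_{J_i}\mathcal P_{J'_i}-\mathcal T$ acting there. By Prop. 3, $\|\mathcal R_i\|\le c_k$. By Eq. (S3), $\mathcal R_i=(1-\mathcal T_i)\mathcal R_i(1-\mathcal T_i)$.

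The projections

$$
\mathcal Q_\Gamma:=\prod_{i\in\Gamma}\mathcal T_i\prod_{i\in\Delta\setminus\Gamma}(1-\mathcal T_i)
$$

are mutually orthogonal and sum to the identity. Expanding the product over $\Delta$ gives

$$
\langle W_J,W_{J'}\rangle\le\sum_{\Gamma\subseteq\Delta}c_k^{|\Delta|-|\Gamma|}\,\|\mathcal Q_\Gamma W_J\|_2\,\|\mathcal Q_\Gamma W_{J'}\|_2 .
$$

Let $\mu(\Gamma)$ be the average of the two squared norms. It bounds their product, and it sums to one because $\|W_J\|_2=\|W_{J'}\|_2=1$.

Finally, each $z$ block of $W_J$ and of $W_{J'}$ has rank at most $2^q$. Lemma 2, applied to the $n|\Gamma|$ qubits of the tracks in $\Gamma$, gives $\mu(\Gamma)\le2^{q-n|\Gamma|}$. $\square$

### 4. Lower bound in Theorem 1

Let $\nu=r=1$ and $L>q$. Lemma 4 gives $\langle W_0,W_1\rangle\le c_k+(1-c_k)2^{q-L}$. By Lemma 1,

$$
\chi_{L,e}\ge1-\log\big(1+c_k+(1-c_k)2^{q-L}\big). \tag{S7}
$$

Since $c_k\le\sqrt3/2$ and $2^{q-L}\le1/2$, the right side is at least $1-\log1.934>1/21$.

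It is also at least $1-(c_k+2^{q-L})/\ln2$. We have $c_k\le2\cdot2^{-k/2}$ and

$$
\mathbb E[2^{q-L}\mid L>q]=\frac{\theta}{1+\theta}\le\theta .
$$

So the conditional mean of $\chi_{L,e}$, given $L>q$, is also at least $1-3\cdot2^{-k/2}-3\theta/2$.

Lemma 3 and Eq. (S6) now give

$$
\delta\ge\gamma\,\theta\Pr(L>q)=\gamma\,\theta(1-\theta)^{q+1}.\qquad\square
$$

### 5. Upper bound in Theorem 1

Again let $\nu=r=1$. Let $C$ be the number of data cells that remain before the next marker. If $C>q$, our generator stores this fact and the source state $(j,w,p)$. If $C\le q$, it stores $C$, the $C$ remaining qubits, and the coming trailer, but not $j$.

The update rules are as follows.

- **When $C>q$,** make one move and write its qubit. With probability $\theta$, declare that exactly $q$ qubits remain. In that case make $q$ more moves, store their qubits and the trailer, and discard $j$.
- **When $1\le C\le q$,** write the first stored qubit and decrease $C$ by one.
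- **When $C=0$,** draw a header, write the marker, and draw a new length $L$. If $L>q$, keep the header as the source state and record only that $C>q$. Otherwise make $L$ moves, store their qubits and the trailer, and discard $j$.

The geometric law is memoryless, so these rules reproduce the process exactly. They use $q$ qubits and a finite classical memory.

In the stationary state, $C$ is geometric. Given $C>q$, the source state is uniform. Given a value $C\le q$, the stored qubits and trailer are maximally mixed. This description holds whichever type of cell was just written, so the type is independent of the memory.

Because moves are bijections, a data qubit just written is maximally mixed and uncorrelated with the memory. After a marker, the old trailer is uniform and independent of both the header and the memory. Thus Eq. (S5) holds with equality, and $\delta=\theta I(J:S)$.

After a marker, the memory determines $j$ if $L>q$ and is independent of $j$ otherwise. Hence

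$$
\delta=\theta\Pr(L>q)=\theta(1-\theta)^{q+1}.\qquad\square
$$

Equation (3) follows from $(1-1/N)^{N-1}\ge1/\mathrm e$ and $21\mathrm e<58$.

### 6. Proof of Theorem 2

The upper bound is Prop. 1. For the lower bound, take

$$
k=2,\qquad \nu=\Big\lfloor\frac{\log m}5\Big\rfloor,\qquad r=\Big\lfloor\frac{\log a-1}{\nu}\Big\rfloor .
$$

The hypotheses give $\nu\ge1$ and $\log a\ge10\nu$. Consequently,

$$
r\ge9,\qquad \nu\ge\frac{\log m}{10},\qquad \nu r\ge\log a-1-\nu\ge0.8\log a. \tag{S8}
$$

The source has $2^{5\nu}\le m$ states. Its cells have dimension $2^{\nu r}+2^{9\nu}\le2^{\nu r+1}\le a$, so they embed in cells of dimension $a$.

Write $c=c_2=\sqrt3/2$. In Lemma 4, separate the subsets with $|\Gamma|\le\nu/4$ from the others, of which there are at most $2^\nu$. This gives

$$
\langle W_J,W_{J'}\rangle\le c^{|\Delta|-\nu/4}+2^{\nu+q-rL\nu/4}.
$$

For independent uniform $J$ and $J'$, the mean of the first term is

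$$
\Big(\frac{1+c}{2c^{1/4}}\Big)^{\nu}\le0.968^\nu .
$$

The second term is at most $2^{-7\nu}$ whenever

$$
L\ge L_0:=\Big\lceil\frac{32+4q/\nu}{r}\Big\rceil .
$$

For such $L$, the mean overlap is at most $(0.968+2^{-7})^\nu\le0.976^\nu$. Lemma 1 then gives $\chi_{L,e}\ge\nu/29$.

Choose $\theta=1/(L_0+1)$, so that $\Pr(L\ge L_0)=(1-\theta)^{L_0}\ge1/\mathrm e$. Since $r\ge9$, we have $L_0+1\le6(1+q/(\nu r))$. By Lemma 3 and Eqs. (S6) and (S8), every generator that uses $q$ qubits satisfies

$$
\delta\ge\frac{\nu}{29\,\mathrm e\,(L_0+1)}\ge\frac{\nu}{474\,\big(1+q/(\nu r)\big)}\ge\frac1{6000}\cdot\frac{\log m}{1+q/\log a}.\qquad\square
$$
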